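# Sharp Finite Cutoffs for the Growth Rate of Infinite Linear Networks with Unknown Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite network can diverge although all of its finite truncations are stable. We ask whether this gap survives when the interconnection topology is unknown, so that every finite topology must be considered. For discrete-time linear time-invariant subsystems from a compact model set, coupled through fixed averaging links, the gap in exponential growth rates disappears. If each link carries $p$ real numbers, the worst-case growth rate of all infinite networks is attained, up to a factor $1-\varepsilon$, by a network of at most $(\kappa/\varepsilon)^{p-1/2}$ subsystems, where $\kappa$ is an absolute constant. The bound is independent of the models, their order $n$, and their number of input ports. Among such bounds it is optimal up to the value of $\kappa$. If each port may read only one subsystem, $n^2(\kappa/\varepsilon)^{p+2}$ subsystems suffice. No such result holds for general nonlinear subsystems: we construct a piecewise linear Lipschitz subsystem for which every finite network is exponentially stable, while in an infinite cascade all subsystems diverge together.

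## 1 Introduction

Infinite networks model systems whose number of components is large and not known in advance. Zaker et al. (2025) certify the safety of such networks when neither the subsystem models nor the topology is available. They motivate a separate theory for infinite networks with a cascade from Dashkovskiy et al. (2019), whose discrete-time version is
$$x_1(t+1)=\tfrac12x_1(t),\qquad x_{v+1}(t+1)=\tfrac12x_{v+1}(t)+x_v(t),\quad v\ge1 .$$
Every finite truncation has spectral radius $1/2$. The infinite cascade, started from the all-ones state, grows like $(3/2)^t$.

This example relies on the topology being known. If it is unknown, a ring of two subsystems is also possible, and that ring already has the eigenvalue $3/2$. This raises the following question.

*When the topology is unknown, can an infinite network grow faster than all finite ones? If not, how many subsystems are needed to exhibit the worst case?*

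**Key contribution.** We consider time-invariant networks in which each input port reads a weighted average of $p$-dimensional outputs, and an output may be read by any number of ports. The *cutoff* is the least network size that attains the worst-case growth rate in the supremum norm up to a factor $1-\varepsilon$. We prove the following.

1. For every compact set of linear models, the cutoff is at most $(\kappa/\varepsilon)^{p-1/2}$ (Theorem 4.1).
2. If the finite network must be *wired*, meaning that each port copies at most one output, the cutoff for linear models of order $n$ is at most $n^2(\kappa/\varepsilon)^{p+2}$ (Theorem 4.2).
3. The first bound is optimal up to $\kappa$, by examples whose number of ports depends on $p$ and $\varepsilon$. For $p\ge2$, one fixed subsystem attains its order in $\varepsilon$ up to logarithmic factors (Theorem 6.1).
4. There is a nonlinear Lipschitz subsystem whose finite networks all have growth rate $0$, while an infinite cascade has growth rate at least $2$ (Theorem 6.2).

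Corollary 5.1 gives the consequences for infinite-horizon safety.

**Previous studies on infinite networks.** Small-gain theorems (Kawan et al. 2021, Mironchenko et al. 2021) and their data-driven versions (Zaker et al. 2026) start from a given gain operator. Noroozi et al. (2022) transfer stability from an infinite network to its truncations, which is the direction opposite to ours. Fourier analysis treats spatially invariant networks (Bamieh et al. 2002), and scalable sufficient conditions exist for heterogeneous linear components (Jönsson & Kao 2010, Khong & Rantzer 2014). To our knowledge, no earlier work bounds the size of a nearly worst-case network over all topologies for general linear subsystems. The term "cutoff" comes from parameterized verification; see Emerson & Namjoshi (1995).

**Previous studies on growth rates.** The closest results concern special cases of our setting.

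For one-port subsystems without internal memory, the worst-case rate is a joint spectral radius. Its approximation by rings is the theorem of Berger & Wang (1992), quantified by Bochi (2003) and Breuillard (2021). In that case their results give a cutoff of order $1/\varepsilon$, which Theorem 6.1 rules out in general. Rödönyi (2019) characterizes heterogeneous string stability by joint spectral radii of frequency responses, and the gain of Section 3 is a multi-port version of that quantity.

For a single multi-port model without internal memory, the worst-case rate is a multiple of the 1-radius. Ogura et al. (2016) give a hierarchy of lower bounds on the 1-radius, and our results imply that it converges (Remark 4.3). Invariant convex bodies for such radii go back to Protasov (1997). Our nonlinear example builds on the cellular automata of Kari (1992).

## 2 Problem Description

### 2.1 Notation

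We write $\|\cdot\|$ for Euclidean norms and induced operator norms, $\rho(\cdot)$ for the spectral radius, and $\mathbb B$ for the closed unit ball of $\mathbb C^p$. A family $x=(x_v)_{v\in V}$ has norm $|x|_\infty=\sup_v\|x_v\|$. Real operators are complexified when needed.

A matrix $P$ is *substochastic* if it is nonnegative with row sums at most one. It acts on families of vectors by $(Py)_v=\sum_wP(v,w)y_w$.

A *body* is a nonempty compact convex subset of $\mathbb C^p$ that is invariant under multiplication by unit complex numbers. It may have empty interior. Its *radius* is the largest norm of its points. The symbols $\kappa,\kappa_0,\kappa_1\ge1$ denote absolute constants.

### 2.2 Infinite Networks

We begin with the subsystems.

**Definition 2.1.** A *model* is a tuple $\theta=(A,K_1,\dots,K_r,C)$ with $A\in\mathbb R^{n\times n}$, $K_j\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{p\times n}$. It describes the subsystem
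$$x(t+1)=Ax(t)+\sum_{j=1}^rK_jd_j(t),\qquad y(t)=Cx(t),$$
with $r$ input *ports*. A *model set* $\Theta$ is a nonempty compact set of models with the same $n,p,r$.

For instance, if $C$ is known, $\Theta$ may consist of all models consistent with persistently exciting state and input samples under a given noise bound.

**Definition 2.2.** A *network* $\Psi$ consists of a nonempty finite or countable set $V$, a model $\theta_v\in\Theta$ for each $v\in V$, and substochastic $V\times V$ matrices $P_1,\dots,P_r$. Each $P_j$ has zero diagonal and finitely many nonzero entries per row. Port $j$ of subsystem $v$ receives
$$d_{vj}=(P_jy)_v .$$
The network is *wired* if all entries of all $P_j$ belong to $\{0,1\}$.

Put $\mathbf A=\operatorname{diag}(A_v)$, $\mathbf C=\operatorname{diag}(C_v)$ and $(\mathbf Ky)_v=\sum_jK_{vj}(P_jy)_v$. The network evolves on bounded states by
$$x(t+1)=T_\Psi x(t),\qquad T_\Psi=\mathbf A+\mathbf K\mathbf C .$$

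**Definition 2.3.** The *worst-case growth rate* is
$$\rho_\infty=\lim_{t\to\infty}\ \sup_\Psi\|T_\Psi^t\|^{1/t},$$
where the supremum covers all finite and infinite networks. Let $\rho_N$ be the maximum of $\rho(T_\Psi)$ over networks with at most $N$ subsystems. For $\varepsilon\in(0,1)$, the *cutoff* is
$$N_\Theta(\varepsilon)=\inf\{N\ge1:\rho_N\ge(1-\varepsilon)\rho_\infty\}.$$
Restricting the finite networks to wired ones defines $\rho^{\rm w}_N$ and $N^{\rm w}_\Theta(\varepsilon)$.

The limit exists by submultiplicativity, and the maxima exist by compactness. With $\alpha=\max_{\theta\in\Theta}\rho(A)$, an isolated subsystem shows that
$$\alpha\le\rho_N^{\rm w}\le\rho_N\le\rho_\infty .$$

As in Zaker et al. (2025), the initial and unsafe sets are products.

**Definition 2.4.** Let $X_0=\{x:|x|_\infty\le1\}$ and $b>1$. A network is *unsafe at level $b$* if some real trajectory from $X_0$ reaches a state with $\|x_v\|\ge b$ for all $v$. It is *strongly safe at level $b$* if all real trajectories from $X_0$ satisfy $\|x_v(t)\|<b$ for all $v$ and $t$.

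**Running example.** The cascade of Section 1 has $n=p=r=1$, $A=1/2$ and $K_1=C=1$. Every network satisfies $\|T_\Psi\|\le3/2$, so $\rho_1=1/2$ and $\rho_2^{\rm w}=\rho_\infty=3/2$. □

## 3 Network Gains and Exact Eigenvectors

A truncation of an infinite network may have approximate eigenvectors that are far from any true eigenvalue, as the cascade shows. This section constructs exact eigenvectors.

For $|z|>\alpha$, define
$$G_j^\theta(z)=C(zI-A)^{-1}K_j,\qquad \mathbf G_\Psi(z)=\mathbf C(zI-\mathbf A)^{-1}\mathbf K .$$
Thus $(\mathbf G_\Psi(z)y)_v=\sum_jG_j^{\theta_v}(z)(P_jy)_v$. Since $\Theta$ is compact, $(zI-\mathbf A)^{-1}$ is bounded uniformly in $\Psi$ on every region $|z|\ge R>\alpha$. The substitutions $y=\mathbf Cx$ and $x=(zI-\mathbf A)^{-1}\mathbf Ky$ show that
$$z\text{ is an eigenvalue of }T_\Psi\iff \mathbf G_\Psi(z)y=y\ \text{ for some bounded }y\ne0. \tag{3.1}$$

For $Y\subset\mathbb C^p$, put
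$$E_z(Y)=\Big\{\sum_jG_j^\theta(z)\eta_j:\ \theta\in\Theta,\ \eta_1,\dots,\eta_r\in Y\Big\},\qquad F_z(Y)=\operatorname{conv}E_z(Y).$$
The map $F_z$ sends bodies to bodies. It is monotone, positively homogeneous, and Lipschitz in the Hausdorff metric. Let $\gamma_k(z)$ be the radius of $F_z^k(\mathbb B)$. Then
$$\gamma_k(z)=\sup_\Psi\|\mathbf G_\Psi(z)^k\|. \tag{3.2}$$
Indeed, if all $y_v$ lie in a body $Y$, then all $(\mathbf G_\Psi(z)y)_v$ lie in $F_z(Y)$. Conversely, $F_z^k(\mathbb B)=\operatorname{conv}E_z^k(\mathbb B)$, and each point of $E_z^k(\mathbb B)$ is produced at the root of an $r$-ary tree of depth $k$.

By (3.2), $\gamma_k(z)$ is continuous in $z$ and submultiplicative in $k$. We call
$$\gamma(z)=\lim_k\gamma_k(z)^{1/k}=\inf_k\gamma_k(z)^{1/k}$$
the *network gain*. The first lemma shows that a small gain bounds all networks.

**Lemma 3.1.** *Let $R>\alpha$ and $s\ge1$, and suppose that $\gamma(z)<s$ for all $|z|=R$. Then $\gamma(z)<1$ for all $|z|\ge sR$, and $\rho_\infty\le sR$.*

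**Proof.** The open sets $\{\gamma_k<s^k\}$ cover the circle $|z|=R$. Take a finite subcover, and let $k$ be the product of its indices. By submultiplicativity and continuity, $\gamma_k\le qs^k$ on the circle for some $q<1$.

The function $z^k\mathbf G_\Psi(z)^k$ is analytic on $|z|>\alpha$, including at infinity. The maximum principle gives
$$\|\mathbf G_\Psi(z)^k\|\le q\,(sR/|z|)^k,\qquad |z|\ge R .$$
With (3.2), this proves the first claim.

It also shows that $(I-\mathbf G_\Psi)^{-1}=(I+\dots+\mathbf G_\Psi^{k-1})(I-\mathbf G_\Psi^k)^{-1}$ exists on $|z|\ge sR$ and is bounded there uniformly in $\Psi$. With $\mathbf R=(zI-\mathbf A)^{-1}$, the same then holds for
$$(zI-T_\Psi)^{-1}=\mathbf R+\mathbf R\mathbf K(I-\mathbf G_\Psi)^{-1}\mathbf C\mathbf R .$$
Cauchy's formula yields $\|T_\Psi^t\|\le M(sR)^t$ with $M$ independent of $\Psi$ and $t$. ■

For the converse direction, we use the following theorem of Naszódi et al. (2020).

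> If $Y\subset\mathbb R^d$ is compact and convex, has nonempty interior and has its centroid at the origin, and if $\delta\in(0,1/2)$, then some polytope $\Pi$ with at most $\kappa_1^d\delta^{-(d-1)/2}$ vertices satisfies $(1-\delta)Y\subset\Pi\subset Y$.

**Lemma 3.2.** *Let $|z|>\alpha$, $\delta\in(0,1/2)$ and $0<g<(1-\delta)\gamma(z)$. There are a network $\Psi$ with at most $(\kappa_0/\delta)^{p-1/2}$ subsystems and a vector $y\ne0$ such that*
$$\mathbf G_\Psi(z)y=gy .$$
*Moreover, the set $\{y_v:v\in V\}$ is symmetric about the origin.*

**Proof.** We first find a body that reproduces itself. Put $s=g/(1-\delta)$, $F=s^{-1}F_z$ and $Z_k=\operatorname{conv}\bigcup_{l=0}^kF^l(\mathbb B)$. Since $s<\gamma(z)$, the radius of $Z_k$ tends to infinity. By monotonicity,
$$Z_k\subset\operatorname{conv}\big(\mathbb B\cup F(Z_k)\big).$$
Divide by the radius of $Z_k$ and pass to a Hausdorff-convergent subsequence. The limit is a body $Y$ of radius one with $Y\subset F(Y)$. With $Y'=(1-\delta)Y$, this reads
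$$Y\subset\operatorname{conv}\big(g^{-1}E_z(Y')\big). \tag{3.3}$$

Apply the quoted theorem in the real span of $Y$, which has dimension at most $2p$. It gives a polytope $\Pi$ with $Y'\subset\Pi\subset Y$. By (3.3) and Carathéodory's theorem, each vertex of $\Pi$ is a convex combination of at most $2p+1$ points of $g^{-1}E_z(Y')$. Let $S$ consist of these points and their negatives. Then
$$gS\subset E_z(Y'),\qquad Y'\subset\operatorname{conv}S .$$

Take $V=S\times\{0,1\}$ and $y_{(\xi,e)}=\xi$. For each $\xi\in S$, write $g\xi=\sum_jG_j^\theta(z)\eta_j$ with $\eta_j\in Y'$, and express each $\eta_j$ as a convex combination of $S$. Give subsystem $(\xi,e)$ the model $\theta$, and let its port $j$ read $S\times\{1-e\}$ with the weights of that combination.

Then $\mathbf G_\Psi(z)y=gy$, and $y\ne0$ because $Y'\ne\{0\}$. Finally,
$$|V|\le4(2p+1)\kappa_1^{2p}\delta^{-(p-1/2)}\le(\kappa_0/\delta)^{p-1/2}$$
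for a suitable absolute constant $\kappa_0$. ■

The two lemmas together locate $\rho_\infty$.

**Proposition 3.3.** *Let $R>\alpha$.*

*(a) If $R>\rho_\infty$, then $\gamma(z)<1$ for all $|z|=R$.*

*(b) If $R<\rho_\infty$, then $\sup_{|z|=R}\gamma(z)\ge\rho_\infty/R$.*

**Proof.** For (a), fix $R'\in(\rho_\infty,R)$. If $\gamma(z)>1$ at some $|z|=R'$, then Lemma 3.2 with $g=1$ and small $\delta$, together with (3.1), makes $z$ an eigenvalue of a finite network. This contradicts $R'>\rho_\infty$. Hence $\gamma\le1$ on that circle, and Lemma 3.1 applies there with $s=R/R'$.

Part (b) is the contrapositive of Lemma 3.1, applied for each $s\in[1,\rho_\infty/R)$. ■

**Running example (cont.).** Here $\gamma(z)=1/|z-\frac12|$. Its maximum on $|z|=R>1/2$ is less than one exactly when $R>3/2$. □

## 4 Construction of Finite Worst-Case Networks

We now state the first main result.

**Theorem 4.1.** *There is an absolute constant $\kappa$ such that, for every model set $\Theta$ and every $\varepsilon\in(0,1)$,*
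$$N_\Theta(\varepsilon)\le(\kappa/\varepsilon)^{p-1/2}.$$

**Proof.** Put $R=(1-\varepsilon)\rho_\infty$. If $R\le\alpha$, one subsystem suffices. Otherwise, Proposition 3.3(b) gives $z$ with $|z|=R$ and $\gamma(z)>1/(1-\varepsilon/2)$. Apply Lemma 3.2 with $g=1$ and $\delta=\varepsilon/2$. By (3.1), the resulting network has the eigenvalue $z$. ■

This construction uses finely tuned averaging weights. Removing them is not immediate, because the spectral radius is not convex in the weights. We therefore pass to a trace that is multilinear in the weights, round the weights at random, and recover an eigenvalue in a cyclic cover.

**Theorem 4.2.** *There is an absolute constant $\kappa$ such that, for every model set $\Theta$ and every $\varepsilon\in(0,1)$,*
$$N^{\rm w}_\Theta(\varepsilon)\le n^2(\kappa/\varepsilon)^{p+2}.$$

**Proof.** We may assume that $\alpha<(1-\varepsilon)\rho_\infty$. Dividing all $A$ and $K_j$ by $\rho_\infty$, we may also assume that $\rho_\infty=1$. Put
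$$R_0=1-\varepsilon,\quad R_1=1-\tfrac{3\varepsilon}4,\quad R_2=1-\tfrac\varepsilon2,\quad \delta=\tfrac\varepsilon5,\quad g=\tfrac1{1-\delta}.$$
Since $(1-\delta)^2>R_2$, Proposition 3.3(b) gives $z_0$ with $|z_0|=R_2$ and $g<(1-\delta)\gamma(z_0)$. Lemma 3.2 gives a network $\Psi_0$, with index set $V$ and matrices $P_j$, such that
$$\mathbf G_{\Psi_0}(z_0)y=gy,\qquad W:=|V|\le(5\kappa_0/\varepsilon)^{p-1/2}.$$
Define
$$k=\Big\lceil\frac5\varepsilon\log\frac{16pnW}\varepsilon\Big\rceil,\qquad h=\Big\lceil\frac4\varepsilon\log\big(pW(8/\varepsilon)^{n+1}\big)\Big\rceil .$$
Both integers are at least two. Since $g\ge e^{\varepsilon/5}$, the number $\tau=g^k/(4p)$ satisfies $\tau\ge4nW/\varepsilon>1$.

*Step 1: a large trace.* Among the vectors $y_v$, choose a basis $b_1,\dots,b_d$ of their real span that has maximal volume. Here $d\le2p$. By Cramer's rule, every $y_v$ has coordinates in $[-1,1]$ in this basis. The vectors $-b_a$ also occur among the $y_v$. Hence there is a substochastic matrix $Q$, with at most $4p$ nonzero columns, such that $Qy=y/(2p)$.

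The matrix
$$H=\mathbf G_{\Psi_0}(z_0)^k(Q\otimes I_p)$$
therefore has rank at most $D=4p^2$ and has the eigenvalue $2\tau$. We claim that
$$|\operatorname{tr}H^m|>\tau^m\ge4nW/\varepsilon\quad\text{for some }1\le m\le D. \tag{4.1}$$

The argument is standard; see Breuillard (2021, Lemma 10). List the nonzero eigenvalues of $H$ with multiplicity, and pad the list with zeros to length $D$. If (4.1) fails, Newton's identities bound the $m$th elementary symmetric function of this list by $\tau^m$, by induction on $m$. Since $2\tau$ belongs to the list, we get $(2\tau)^D\le\sum_{m=1}^D\tau^m(2\tau)^{D-m}$, which is false.

Fix $m$ as in (4.1), and put $\ell=km$.

*Step 2: random wiring.* Arrange $\ell$ copies of $V$, with their models, in cyclically ordered layers $a=1,\dots,\ell$. Independently for all $v,a,j$, connect port $j$ of $(v,a)$ to $(w,a+1)$ with probability
$$P_j(v,w)\ \text{ if }k\nmid a,\qquad (P_jQ)(v,w)\ \text{ if }k\mid a .$$
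With the remaining probability, leave the port unconnected.

Let $M_a(z)$ be the transfer matrix from the outputs of layer $a+1$ to those of layer $a$, and put $L=M_1\cdots M_\ell$. By independence, $\mathbb E\,L(z_0)=H^m$. We can thus fix a realization $\Psi_1$ for which $\varphi=\operatorname{tr}L$ satisfies
$$|\varphi(z_0)|>4nW/\varepsilon. \tag{4.2}$$
Each $M_a$ vanishes at infinity, so $\varphi(z)=\sum_{t\ge\ell}\varphi_tz^{-t}$ for $|z|>\alpha$.

*Step 3: the late coefficients are small.* The function $\varphi$ is a sum of $W^\ell$ terms $\operatorname{tr}\Lambda$, where
$$\Lambda=M_1(v_1,v_2)M_2(v_2,v_3)\cdots M_\ell(v_\ell,v_1)$$
is a product of $p\times p$ blocks. The $a$th block is the sum of $G_j^{\theta_{v_a}}(z)$ over a subset of the ports, so it maps every body $Y$ into $F_z(Y)$. Hence $\rho(\Lambda(z))\le\gamma(z)^\ell$. By Proposition 3.3(a) and continuity, $|\operatorname{tr}\Lambda|\le p$ on the unit circle.

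Let $\chi(z)=\prod_a\det(zI-A_{v_a})$. Its $n\ell$ roots have modulus less than $R_0$. The product $\chi\operatorname{tr}\Lambda$ is a polynomial bounded by $p2^{n\ell}$ on the unit circle, and hence also inside it. On $|z|=R_1$ we have $|\chi|\ge(\varepsilon/4)^{n\ell}$, so
$$|\varphi(z)|\le pW^\ell(8/\varepsilon)^{n\ell},\qquad |z|=R_1 .$$
Cauchy's estimate, the inequality $R_1/R_2\le1-\varepsilon/4$, and the choice of $h$ give
$$\sum_{t>h\ell}|\varphi_t|R_2^{-t}\le pW^\ell(8/\varepsilon)^{n\ell}\,\frac4\varepsilon\,e^{-\varepsilon h\ell/4}\le1. \tag{4.3}$$

*Step 4: the early coefficients force an eigenvalue.* Let $\Psi_2$ be the wired network with $h\ell$ cyclically ordered layers that repeats the wiring of $\Psi_1$ exactly $h$ times.

For $\omega^h=1$, let $T_\omega$ be the state matrix of $\Psi_1$ with the links feeding layer $\ell$ multiplied by $\omega$. An eigenvector $x$ of $T_\omega$ gives the eigenvector $(x,\omega x,\dots,\omega^{h-1}x)$ of $T_{\Psi_2}$. Thus $\rho(T_\omega)\le\rho(T_{\Psi_2})$.

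Let $\mathbf A$ now refer to $\Psi_1$. The block-cyclic structure gives
$$\det(zI-T_\omega)=\det(zI-\mathbf A)\det(I-\omega L(z)).$$
Taking logarithms for large $|z|$, we obtain
$$\sum_{t\ge1}\frac{\operatorname{tr}T_\omega^t-\operatorname{tr}\mathbf A^t}{t}\,z^{-t}=\sum_{q\ge1}\frac{\omega^q}{q}\operatorname{tr}L(z)^q .$$
Multiply by $\bar\omega$ and average over the $h$th roots of unity. The terms containing $\mathbf A$ cancel. On the right, only $q=1,h+1,2h+1,\dots$ remain, and the terms with $q>1$ are $O(z^{-(h+1)\ell})$. Therefore
$$\varphi_t=\frac1{ht}\sum_{\omega^h=1}\bar\omega\operatorname{tr}T_\omega^t,\qquad \ell\le t\le h\ell .$$

Suppose that $\rho(T_{\Psi_2})\le R_0$. Since $T_\omega$ has dimension $nW\ell$, it follows that $|\varphi_t|\le nWR_0^t$ in this range. With (4.3),
$$|\varphi(z_0)|\le\frac{nW}{1-R_0/R_2}+1\le\frac{2nW}\varepsilon+1,$$
which contradicts (4.2). Hence $\rho(T_{\Psi_2})>1-\varepsilon$.

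*Step 5: size.* The network $\Psi_2$ has $Wh\ell\le4p^2Wkh$ subsystems. Both $k$ and $h$ are $O(np\,\varepsilon^{-1}\log(2/\varepsilon))$, and $\log^2(2/\varepsilon)=O(\varepsilon^{-1/2})$, with absolute implied constants. The size is thus $O(n^2p^4W\varepsilon^{-5/2})$, which is at most $n^2(\kappa/\varepsilon)^{p+2}$ for a suitable $\kappa$. ■

By taking a disjoint union of these networks as $\varepsilon\to0$, we see that $\rho_\infty$ is the growth rate of a single infinite wired network.

**Remark 4.3.** For a single model with $A=0$ and $C=I$, we have $T_\Psi=\sum_jP_j\otimes K_j$. Then $\|T_\Psi^t\|\le\sum_{j_1,\dots,j_t}\|K_{j_1}\cdots K_{j_t}\|$, and trees attain this bound up to a factor $n$. So $\rho_\infty/r$ is the 1-radius of $(K_1,\dots,K_r)$.

Ogura et al. (2016) bound the 1-radius from below by the supremum of $\rho(\frac1r\sum_jW_j\otimes K_j)$ over tuples of $N\times N$ matrices with joint spectral radius at most one. Substochastic tuples qualify. By Theorem 4.1, their bounds converge to the 1-radius, with relative error at most $\kappa N^{-2/(2n-1)}$.

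## 5 Safety across Infinite Networks

The cutoffs relate the infinite-horizon safety of all networks to the spectra of networks of bounded size.

**Corollary 5.1.** *Let $\Theta$ be a model set, $\varepsilon\in(0,1)$, and $N\ge(\kappa/\varepsilon)^{p-1/2}$.*

*(a) If $\rho_N<1-\varepsilon$, there is a level $b$ at which every finite or infinite network is strongly safe.*

*(b) If $(1-\varepsilon)\rho_\infty>1$, some network with at most $N$ subsystems is unsafe at every level.*

*If $N\ge n^2(\kappa/\varepsilon)^{p+2}$, then $\rho_N$ can be replaced by $\rho_N^{\rm w}$ in (a), and the network in (b) can be chosen wired.*

**Proof.** In case (a), Theorem 4.1 or 4.2 gives $\rho_\infty<1$. Fix $\lambda\in(\rho_\infty,1)$ and $M$ such that $\|T_\Psi^t\|\le M\lambda^t$ for all $\Psi$ and $t$. Any $b>M$ works.

In case (b), some network of the stated size has an eigenpair $(z,\xi)$ with $|z|>1$. Delete the subsystems with $\xi_v=0$. This preserves the eigenpair and keeps a wired network wired. Scale $\xi$ so that $|\xi|_\infty=1$ and $\operatorname{Re}\xi_v\ne0$ for all $v$, which excludes only finitely many phases. The initial state $\operatorname{Re}((|z|/z)^t\xi)$ lies in $X_0$ and reaches $|z|^t\operatorname{Re}\xi$ at time $t$. For large $t$, all components of this state exceed any given level. ■

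**Remark 5.2.** In case (a), $B(x)=\sup_t\lambda^{-t}|T_\Psi^tx|_\infty$ is a barrier certificate whose levels do not depend on the network. It is at most $M$ on $X_0$, is at least $b$ on the unsafe set, and satisfies $B(T_\Psi x)\le\lambda B(x)$. It need not be a sum of storage certificates. The corollary makes no claim in the marginal case $\rho_\infty=1$.

## 6 Case Studies

We study two explicit families. The first shows that Theorem 4.1 is sharp, and the second shows that it fails for nonlinear subsystems.

### 6.1 Unitary Network

**Theorem 6.1.** *(a) For every $p\ge1$ and $\varepsilon\in(0,1)$, there is a one-element model set, with $n=5p$ and with $r$ depending on $p$ and $\varepsilon$, such that*
$$N^{\rm w}_\Theta(\varepsilon)\ge N_\Theta(\varepsilon)\ge(100\,\varepsilon)^{-(p-1/2)}.$$

*(b) For every $p\ge2$, there are a one-element model set and a constant $c_p>0$ such that, for all $\varepsilon\in(0,1)$,*
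$$N_\Theta(\varepsilon)\ge c_p\big(\varepsilon\log(2/\varepsilon)\big)^{-(p-1/2)}.$$

**Proof.** Both claims are trivial for $\varepsilon>1/100$, provided that $c_p$ is small. Assume that $\varepsilon\le1/100$. Given unitary $p\times p$ matrices $U_1,\dots,U_r$, define
$$G_j(z)=\frac{a(z)U_j+b(z)\overline{U_j}}{rz},\qquad a(z)=\Big(\frac{1+\mathrm i/z}2\Big)^4,\quad b(z)=\Big(\frac{1-\mathrm i/z}2\Big)^4 .$$
Then $G_j(z)=\sum_{l=1}^5H_{jl}z^{-l}$ with real matrices $H_{jl}$. A realization with $n=5p$ and $\alpha=0$ is
$$\xi_l(t+1)=\xi_{l+1}(t)+\sum_jH_{jl}d_j(t)\quad(1\le l\le5),\qquad \xi_6=0,\qquad y=\xi_1 .$$
By the parallelogram law,
$$\sqrt{|a(z)|}+\sqrt{|b(z)|}=\tfrac12\big(1+|z|^{-2}\big). \tag{6.1}$$
Thus $\gamma\le|a|+|b|\le1$ on the unit circle. At $z=\mathrm i$ we have $F_z(\mathbb B)=\mathbb B$, so $\gamma(\mathrm i)=1$. Proposition 3.3 gives $\rho_\infty=1$.

Suppose that a network with $N$ subsystems has an eigenvalue $z$ with $1-\varepsilon\le|z|\le1$. Replacing $z$ by $\bar z$ if necessary, assume that $|a|\ge|b|$ at $z$. Put $\mathbf U=\frac1r\sum_jP_j\otimes U_j$, which has norm at most one. By (3.1),
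$$zy=a\,\mathbf Uy+b\,\overline{\mathbf U}y\quad\text{for some }y\text{ with }|y|_\infty=1 .$$
Hence $|a|+|b|\ge1-\varepsilon$. Squaring (6.1) gives $|a|+|b|+2\sqrt{|ab|}\le1+3\varepsilon$. It follows that $|b|\le2\varepsilon$ and $\big||a|-1\big|\le3\varepsilon$.

With $\omega$ the phase of $a/z$, we get $|y-\omega\mathbf Uy|_\infty\le6\varepsilon$, and therefore
$$|y-\omega^k\mathbf U^ky|_\infty\le6k\varepsilon,\qquad k\ge1. \tag{6.2}$$

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^p$. On this sphere, define a function $\psi$ and an averaging operator $\mathcal A$ by
$$\psi(u)=\max\big\{0,\max_v\operatorname{Re}\langle y_v,u\rangle\big\},\qquad (\mathcal A\phi)(u)=\frac1r\sum_j\phi(U_j^*u).$$
The function $\psi$ is 1-Lipschitz with values in $[0,1]$. Choose $o\in V$ with $\|y_o\|=1$. Products of the $P_j$ are substochastic, so (6.2) gives
$$1-6k\varepsilon\le\operatorname{Re}\langle\omega^k(\mathbf U^ky)_o,y_o\rangle\le(\mathcal A^k\psi)(\bar\omega^ky_o).$$

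Assume that the matrices and the integer $k$ have been chosen so that
$$\max\mathcal A^k\phi\le\int\phi\,d\sigma+\varepsilon\quad\text{for all 1-Lipschitz }\phi\text{ with values in }[0,1]. \tag{6.3}$$
Then $\int\psi\,d\sigma\ge1-\beta$ with $\beta=7k\varepsilon$. By Markov's inequality, $\psi\ge1-2\beta$ on at least half of the sphere.

If $\beta<1/4$, this set is covered by $N$ caps of angular radius $\vartheta<\pi/2$, where $\sin^2\vartheta\le4\beta$. Each such cap has measure at most $\frac12\sin^{2p-1}\vartheta$. Hence
$$N\ge(4\beta)^{-(p-1/2)}=(28k\varepsilon)^{-(p-1/2)}, \tag{6.4}$$
an inequality that is trivial if $\beta\ge1/4$.

For (a), choose the $U_j$ so that their empirical measure is within 1-Wasserstein distance $\varepsilon$ of Haar measure, with respect to the operator norm. Then (6.3) holds with $k=1$, and (6.4) gives the claim.

For (b), we use the following consequence of the spectral gap theorem of Bourgain & Gamburd (2012). For $p\ge2$, there are $U_1,\dots,U_r\in SU(p)$ for which $\mathcal A$ has norm $\lambda<1$ on the mean-zero functions in $L^2(\sigma)$.

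The function $\mathcal A^k\phi$ is 1-Lipschitz. If it exceeds its mean by $\varepsilon$ somewhere, it does so by $\varepsilon/2$ on a cap of radius $\varepsilon/2$. This forces $\lambda^{2k}\ge c'_p\varepsilon^{2p+1}$ for some $c_p'>0$. So (6.3) holds with some $k=O_p(\log(2/\varepsilon))$, and (6.4) completes the proof. ■

### 6.2 Tiling Network

We keep the interconnections of Definition 2.2, but now use identical nonlinear subsystems $x(t+1)=f(x(t),d(t))$.

**Theorem 6.2.** *There is a one-port subsystem with linear output, and with a piecewise linear, globally Lipschitz and positively homogeneous map $f$, that has the following properties.*

*(a) For every finite network and every $\lambda>0$, there is $M$ such that all trajectories satisfy $|x(t)|_\infty\le M\lambda^t|x(0)|_\infty$. In particular, each finite network is strongly safe at some level and is input-to-state stable under additive disturbances.*

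*(b) The infinite cascade $d_v=y_{v+1}$, $v\ge1$, has a trajectory with $\|x_v(t)\|=2^t$ for all $v$ and $t$. It is therefore unsafe at every level.*

**Proof.** Wang tiles are unit squares with colored edges, and adjacent edges in a tiling must have equal colors. Kari (1992) constructs a finite set $\mathcal T$ of Wang tiles with three properties:

- it tiles the plane;
- it admits no doubly periodic tiling;
- each tile is determined by its north and west colors.

Let $J(c,c')$ be the tile that fits below $c$ and to the right of $c'$, when such a tile exists. Place a label $c_v(t)$ in column $-v$ and row $t+v$, with rows numbered downward. Tilings then correspond exactly to the solutions of
$$c_v(t+1)=J\big(c_v(t),c_{v+1}(t)\big),\qquad (v,t)\in\mathbb Z^2. \tag{6.5}$$

The subsystem has state $(y,s)\in\mathbb R^{\mathcal T}\times\mathbb R$, output $y$, and input $d\in\mathbb R^{\mathcal T}$. For each pair $(c,c')$ on which $J$ is defined, put
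$$\Delta_{cc'}=|s|+\sum_{e\ne c}|y_e|+\sum_{e\ne c'}|d_e|,\qquad m_{cc'}=\max\big\{0,\ \min(y_c,d_{c'})-\Delta_{cc'}\big\}.$$
With $\mathbf e_c$ the coordinate vectors, the update is
$$y^+=2\sum m_{cc'}\,\mathbf e_{J(c,c')},\qquad s^+=4\sum\min(m_{cc'},\Delta_{cc'}).$$
This map has the stated regularity. The coordinate $s$ records any mixing of different tiles and amplifies it.

For a solution of (6.5), the states $x_v(t)=(2^t\mathbf e_{c_v(t)},0)$ form a trajectory of the cascade. This proves (b).

For (a), call a pair *active* if $m_{cc'}>0$. An active pair identifies the strictly largest coordinates of $y$ and $d$, so at most one pair is active. If none is active, the next state is zero. A subsystem at zero stays there.

Fix a trajectory of a finite network, and call a subsystem *persistent* if its state is never zero. A persistent subsystem $v$ always has an active pair. For $t\ge1$, its output is a positive multiple of some $\mathbf e_{c_v(t)}$, and the ratio $\nu(t)=s_v(t)/\|y_v(t)\|$ lies in $[0,1)$.

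Let $m$ and $\Delta$ belong to the active pair at time $t\ge1$. The update gives $\nu(t+1)=2\min(1,\Delta/m)$. Since $\nu(t+1)<1$, $\Delta\ge s_v(t)$ and $m\le\|y_v(t)\|$, we have
$$\nu(t+1)=2\Delta/m\ge2\nu(t).$$
As $\nu$ is bounded, it vanishes, and so does $\Delta$. Thus $d_v(t)$ is a positive multiple of a coordinate vector for all $t\ge1$.

Because $d_v$ never vanishes, $v$ reads some persistent subsystem $\pi(v)$ with positive weight. All outputs are nonnegative for $t\ge1$, so $d_v(t)$ is a multiple of $\mathbf e_{c_{\pi(v)}(t)}$. Hence
$$c_v(t+1)=J\big(c_v(t),c_{\pi(v)}(t)\big),\qquad t\ge1 .$$
If persistent subsystems exist, the map $\pi$ has a cycle. The labels on this cycle take finitely many values, so they repeat in time. Periodic extension gives a doubly periodic solution of (6.5), which is impossible. Every trajectory of a finite network therefore reaches zero.

Let $\Phi$ be the network map divided by $\lambda$. By homogeneity, every orbit of $\Phi$ also reaches zero. The open sets $\{x:|\Phi^t(x)|_\infty<1/2\}$, $t\ge1$, thus cover the unit sphere. By compactness and homogeneity, there is $t_0$ such that $\Phi$ halves the norm of every state within $t_0$ steps. Since $\Phi$ is Lipschitz, $|\Phi^t(x)|_\infty\le M|x|_\infty$ for some $M$ and all $t$. This is the required estimate.

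Finally, take $\lambda<1$ and $t_1$ with $M\lambda^{t_1}\le1/2$. Under additive disturbances $w$, the Lipschitz property gives a constant $M'$ with
$$|x(t+t_1)|_\infty\le\tfrac12|x(t)|_\infty+M'\sup_{t'}|w(t')|_\infty ,$$
which implies input-to-state stability. ■

## 7 Conclusion

For linear time-invariant subsystems with an unknown fixed topology, infinite networks have the same worst-case exponential growth rate as finite ones. With averaging links, the number of subsystems needed for relative accuracy $\varepsilon$ is, in the worst case, $(\kappa/\varepsilon)^{p-1/2}$ up to the value of $\kappa$. It is governed by the dimension of the links alone. For nonlinear Lipschitz subsystems, stability on every finite topology does not prevent an infinite cascade from diverging.

For wired networks, we have only located the optimal exponent of $1/\varepsilon$ between $p-\frac12$ and $p+2$. We have also not treated time-varying topologies or limits on how many ports may read one output.
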